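# The Michel-Penot Subdifferential and Integration along Segments

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linearly connected open subset of a separable Banach space. Birge and Qi showed that the Michel-Penot subdifferentials of locally Lipschitzian functions on such a set are exactly the cyclical maximal seminormal operators, and that the subdifferential fixes the function up to an additive constant. Their proof rests on the infinite-dimensional Rademacher Theorem and on a Fubini Theorem for Haar zero sets. We give a short, self-contained proof that assumes neither. The only differentiation theorem used is Lebesgue's theorem in one variable. The main step is to differentiate an auxiliary function at a point where it attains its minimum. The proof also shows that single-valuedness almost everywhere need not be assumed in the sufficiency part of the characterization.

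## Section 1. Introduction

The Clarke subdifferential [8] may be too large to identify a Lipschitzian function. Already on the real line, it can equal $[-1,1]$ at every point for many functions whose differences are not constant [18]. The smaller subdifferential of Michel and Penot [12] does not have this defect on a linearly connected open subset of a separable Banach space. In that setting, Birge and Qi [4][5] recovered the function from its subdifferential and characterized the operators that arise. Their method, like that of Qi [16] for a class of Clarke subdifferentials, is to integrate the operator along polygonal paths. The construction is simple, but its justification meets three difficulties:

- **1.1.** The subdifferential must be shown to be single-valued almost everywhere. Directional derivatives exist almost everywhere by the one-variable theory, but they need not be linear in the direction. For example, let $f(x_1,x_2)=x_1^3/(x_1^2+x_2^2)$ and $f(0)=0$. This Lipschitzian function has two-sided derivatives at the origin in all directions, and is not G-differentiable there. In [4], this difficulty is left to Christensen's generalization of the Rademacher Theorem [7].

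- **1.2.** The subdifferential may be multivalued on the whole segment over which one wants to integrate. This happens on the first coordinate axis for $f(x_1,x_2)=|x_2|$. One must then find nearby parallel segments on which it is single-valued almost everywhere. In [4], they come from a Fubini Theorem for Haar zero sets.

- **1.3.** The definition of a maximal seminormal operator involves the segments $[x+tk,\,x+tk+th]$ as $t\downarrow0$. For a given $k$, all of them may be unusable, as in the last example with $x=k=0$ and $h=(1,0)$. One must know that enough directions $k$ remain. This point is not spelled out in [4].

Most of the work lies in 1.1. The usual route first proves the Rademacher Theorem in $\mathbb R^n$, obtaining linearity by integration against test functions [13], and then passes to infinite dimensions [1][2][7][10]. Nekvinda and Zajíček [14] and Bessis and Clarke [3] gave other elementary proofs in $\mathbb R^n$. The work closest to our argument is that of Preiss and Zajíček [15], who showed that linearity can fail only on a $\sigma$-directionally porous set; see also [9][19].

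We replace the linearity argument by a single inequality. The function
$$g(y)=\max_{0\le t\le\delta}\,[f(y+th)-f(y)-ct]$$
is nonnegative, and it vanishes at $x$ when $c$ exceeds the derivative of $f$ at $x$ in the direction $h$ and $\delta$ is small. Hence every two-sided directional derivative that $g$ has at $x$ is zero. This is precisely the estimate needed to bound the Michel-Penot directional derivative by $c$. No test functions, density points, porous sets or finite-dimensional Rademacher Theorem are involved.

The function $g$ is modeled on the rising sun lemma of Riesz [17]. Its role resembles that of the distance function in the standard proof that a directionally porous set is null. We have not seen it used for the present purpose.

In Section 2, we collect the elementary properties of the Michel-Penot subdifferential that we need.

In Section 3, we settle 1.1 by the above device. We settle 1.2 and 1.3 together by applying the ordinary Fubini Theorem to a random series. Such series are a standard tool, going back to [7][10]; see Chapter 6 of [2].

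In Section 4, we prove the Unique Determination Theorem and the Characterization Theorem, including the fact that every Michel-Penot subdifferential is maximal seminormal. These are Theorem 4.1, Theorem 4.5 and Proposition 4.3 of [4], whose definitions we follow. The construction of the function from the operator is also that of [4]. For a characterization of Clarke subdifferentials in finite dimensions, see [6].

## Section 2. The Michel-Penot Subdifferential

Throughout, $X$ is a separable real Banach space and $Y$ is a nonempty open subset of $X$. Let $f:Y\to\mathbb R$ be locally Lipschitzian. For $x\in Y$ and $h\in X$, write
$$Q(t,k):=\frac{f(x+tk+th)-f(x+tk)}{t},$$
and define
$$f^\diamond(x;h):=\sup_{k\in X}\ \limsup_{t\downarrow0}Q(t,k),$$
$$\partial^\diamond f(x):=\{u\in X^*:\langle u,h\rangle\le f^\diamond(x;h)\ \text{ for all }h\in X\}.$$
We denote the *two-sided* derivative $\lim_{t\to0}[f(x+th)-f(x)]/t$, when it exists, by $D_hf(x)$.

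The following facts are standard [12], and we include their short proofs. Let $L$ be a Lipschitz constant of $f$ near $x$.

**2.1.** The supremum defining $f^\diamond(x;h)$ may be taken over any dense subset of $X$. Indeed, $|Q(t,k)-Q(t,k')|\le2L\|k-k'\|$ for small $t$.

**2.2.** The function $f^\diamond(x;\cdot)$ is sublinear, and $|f^\diamond(x;h)|\le L\|h\|$. Homogeneity follows by rescaling $t$ and $k$. Subadditivity follows by splitting the increment from $x+tk$ to $x+tk+t(h+h')$ at $x+t(k+h')$. By the Hahn-Banach and Alaoglu Theorems, $\partial^\diamond f(x)$ is therefore a nonempty, convex, weak\*-compact subset of the ball of radius $L$, and
$$f^\diamond(x;h)=\max\{\langle u,h\rangle:u\in\partial^\diamond f(x)\}.$$

**2.3.** If $\partial^\diamond f(x)=\{u\}$, then $D_hf(x)=\langle u,h\rangle$ for all $h$. To see this, take $k=0$ in $f^\diamond(x;h)=\langle u,h\rangle$ and $k=h$ in $f^\diamond(x;-h)=-\langle u,h\rangle$. This gives $[f(x+th)-f(x)]/t\to\langle u,h\rangle$ as $t\downarrow0$. Replacing $h$ by $-h$ gives the limit from the left.

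We also use *Lebesgue's Theorem*: a Lipschitzian function on a compact interval is differentiable almost everywhere, and its increments are the integrals of its derivative.

## Section 3. Single-Valuedness Almost Everywhere

A subset of $X$ is a *Haar zero set* [7] if it lies in a universally measurable set all of whose translates are null for one Borel probability measure. In finite dimensions, these are the Lebesgue null sets. We shall use the same probability measure for all our exceptional sets.

Fix a countable dense set $E=\{e_1,e_2,\dots\}\subset X$ with $E=-E$. Let $\tau_1,\tau_2,\dots$ be independent and uniformly distributed on $[0,1]$, and put
$$z:=\sum_{n=1}^\infty\frac{\tau_n\,e_n}{2^n(1+\|e_n\|)}.$$
Then $\|z\|\le1$, and $z$ depends continuously on $\tau\in[0,1]^{\mathbb N}$. Call a set *negligible* if it lies in a Borel set $B$ such that
$$P(x+rz\in B)=0\qquad\text{for all }x\in X\text{ and }r>0.$$
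A countable union of negligible sets is negligible. Taking $r=1$ shows that a negligible set is a Haar zero set.

**Lemma 3.1.** *Suppose that $\varphi:X\to\mathbb R$ is Lipschitzian and $e\in E$. Then the set $B$ of points at which $D_e\varphi$ does not exist is negligible.*

**Proof:** The upper and lower limits of the difference quotient may be computed along rational $t$, so $B$ is a Borel set. Let $e=e_n$. With the other coordinates of $\tau$ fixed, $x+rz$ has the form $y+a\tau_ne$, where $a>0$. By Lebesgue's Theorem, this point is outside $B$ for almost every $\tau_n$. Now integrate over the other coordinates. ■

**Theorem 3.2 (Single-Valuedness Theorem).** *If $f:Y\to\mathbb R$ is locally Lipschitzian, then $\partial^\diamond f$ is single-valued outside a negligible set.*

**Proof:** The set $Y$ is a countable union of open balls on each of which $f$ is Lipschitzian. From such a ball $U$, with Lipschitz constant $L$, the function extends to $X$ by McShane's formula $y\mapsto\inf_{w\in U}[f(w)+L\|y-w\|]$ [11]. Thus we may assume that $f$ is Lipschitzian on $X$ with constant $L$.

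For $h\in E$ and rational numbers $c$ and $\delta>0$, define
$$g_{h,c,\delta}(y):=\max_{0\le t\le\delta}\,[f(y+th)-f(y)-ct].$$
These countably many functions are nonnegative and Lipschitzian with constant $2L$. By Lemma 3.1, outside a negligible set, $f$ and all the $g_{h,c,\delta}$ have two-sided derivatives in every direction of $E$. Let $x$ be a point where this holds.

Take $h\in E$ and a rational $c>D_hf(x)$. For a sufficiently small rational $\delta$, the function $g=g_{h,c,\delta}$ vanishes at $x$. So $x$ minimizes $g$, and $D_kg(x)=0$ for every $k\in E$. For $0<t\le\delta$, the definition of $g$ now gives
$$f(x+tk+th)-f(x+tk)\ \le\ ct+g(x+tk)\ =\ ct+o(t).$$
By 2.1, $f^\diamond(x;h)\le c$. Hence $f^\diamond(x;h)\le D_hf(x)$.

Applying this to $h$ and $-h$, we find that every $u\in\partial^\diamond f(x)$ satisfies $\langle u,h\rangle=D_hf(x)$ for all $h\in E$. Since $E$ is dense, there is only one such $u$. ■

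**Remark 3.3.** By 2.3, Theorem 3.2 contains the generalized Rademacher Theorem for real-valued functions. Thus the result quoted in [4] has been proved here rather than assumed.

We say that a segment $[y,y+v]$ *avoids* a set $N$ if $y+sv\notin N$ for almost every $s\in[0,1]$.

**Lemma 3.4.** *Suppose that $N$ is negligible and $x,h\in X$. Then the following two sets are dense in $X$:*

*(a) the set of $x'$ such that $[x',x'+h]$ avoids $N$;*

*(b) the set of $k$ such that $[x+tk,\,x+tk+th]$ avoids $N$ for almost every $t>0$.*

**Proof:** Replace $N$ by a Borel set as in the definition of negligibility. Fix $k_0\in X$ and $r>0$, and let $k=k_0+rz$. For each $t>0$ and $s\in[0,1]$, the point
$$x+tk+tsh=(x+tk_0+tsh)+(tr)z$$
belongs to $N$ with probability zero. By the Fubini Theorem in $(\tau,t,s)$, almost surely $k$ belongs to the set in (b). By the Fubini Theorem in $(\tau,s)$ with $t=1$, almost surely $x+k$ belongs to the set in (a). Since $\|k-k_0\|\le r$, both sets are dense. ■

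## Section 4. Characterization of the Michel-Penot Subdifferential

From now on, $Y$ is *linearly connected*: any two of its points are joined by a polygonal path in $Y$.

Let $F$ be a set-valued operator from $Y$ to $X^*$. Call a segment $[x,x+h]\subset Y$ *admissible* for $F$ if $F(x+sh)$ is a singleton for almost every $s\in[0,1]$. For such a segment, put
$$I_F(x,h):=\int_0^1\langle F(x+sh),h\rangle\,ds.$$
As in [4], a hypothesis on $F$ involving these integrals presupposes that they exist. For an arbitrary segment $[x,x+h]\subset Y$, put
$$J_F(x,h):=\limsup_{x'\to x}I_F(x',h),$$
where $[x',x'+h]$ runs through the admissible segments and $x'=x$ is allowed. A supremum over the empty set is $-\infty$.

**Lemma 4.1.** *Suppose that $F=\partial^\diamond f$, where $f$ is locally Lipschitzian on $Y$. Then*
$$I_F(x,h)=f(x+h)-f(x)\quad\text{on every admissible segment},\tag{1}$$
$$J_F(x,h)=f(x+h)-f(x)\quad\text{on every segment in }Y.\tag{2}$$

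**Proof:** On an admissible segment, 2.3 shows that the integrand is almost everywhere the derivative of the Lipschitzian function $s\mapsto f(x+sh)$. Hence the integral exists and (1) holds.

Let $[x,x+h]$ be any segment in $Y$. Its small translates stay in $Y$. By Theorem 3.2 and Lemma 3.4(a), there are admissible translates arbitrarily close to it. Then (2) follows from (1) and the continuity of $f$. ■

**Theorem 4.2 (Unique Determination Theorem).** *Two locally Lipschitzian functions on $Y$ with the same Michel-Penot subdifferential differ by a constant.*

**Proof:** By (2), they have the same increment along every segment in $Y$, and hence along every polygonal path. ■

The operator $F$ is *cyclical* if
$$\sum_{i=1}^mJ_F(x_{i-1},\,x_i-x_{i-1})=0$$
for every closed polygonal path $x_0,x_1,\dots,x_m=x_0$ in $Y$. Summing (2) gives the following.

**Corollary 4.3.** *The Michel-Penot subdifferential of a locally Lipschitzian function on $Y$ is cyclical.* ■

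The operator $F$ is *maximal seminormal* if

(i) it is single-valued outside a Haar zero set;

(ii) it is locally bounded;

(iii) its values are nonempty, convex and weak\*-compact;

(iv) for all $x\in Y$ and $h\in X$,
$$\max_{u\in F(x)}\langle u,h\rangle=\sup_{k\in X}\ \limsup_{t\downarrow0}\int_0^1\langle F(x+t(k+sh)),h\rangle\,ds,\tag{3}$$
where $t$ is restricted to the values for which $[x+tk,\,x+tk+th]$ is admissible.

Notice that the integral in (3) is $I_F(x+tk,th)/t$.

**Proposition 4.4.** *If $f$ is locally Lipschitzian on $Y$, then $F=\partial^\diamond f$ is maximal seminormal.*

**Proof:** Theorem 3.2 gives (i), and 2.2 gives (ii) and (iii). By 2.2, the left side of (3) is $f^\diamond(x;h)$. By (1), the integral on the right is $Q(t,k)$. It remains to show that the restriction on $t$ does not lower the supremum.

By Theorem 3.2 and Lemma 3.4(b), there is a dense set of $k$ for which almost every small $t>0$ is allowed. For these $k$, the restriction does not change the upper limit, because $Q(t,k)$ is continuous in $t>0$. By 2.1, these $k$ already give the supremum $f^\diamond(x;h)$. ■

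**Theorem 4.5 (Characterization Theorem).** *Let $Y$ be a linearly connected open subset of a separable Banach space $X$. A set-valued operator $F$ from $Y$ to $X^*$ is the Michel-Penot subdifferential of a locally Lipschitzian function on $Y$ if and only if it is maximal seminormal and cyclical. The sufficiency part remains true without condition (i).*

**Proof:** Corollary 4.3 and Proposition 4.4 give the necessity. Conversely, suppose that $F$ is cyclical and satisfies (ii), (iii) and (iv).

Traversing a segment forward and back shows that $J_F$ is finite and that
$$J_F(x+h,-h)=-J_F(x,h).\tag{4}$$
Fix a point of $Y$, and let $f(y)$ be the sum of $J_F$ along a polygonal path from that point to $y$. Since $F$ is cyclical, the choice of path does not matter, and (2) holds. On an open ball in $Y$ where $F$ is bounded by $L$, we have $|J_F(x,h)|\le L\|h\|$. So $f$ is locally Lipschitzian.

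On an admissible segment, $I_F\le J_F$ by definition. Using this in both directions, together with (4), we get
$$I_F(x,h)\le J_F(x,h)=-J_F(x+h,-h)\le-I_F(x+h,-h)=I_F(x,h).$$
Thus (1) holds as well, and (3) becomes
$$\max_{u\in F(x)}\langle u,h\rangle=\sup_{k\in X}\ \limsup_{t\downarrow0}Q(t,k),\tag{5}$$
with $t$ restricted to the segments admissible for $F$. The right side is at most $f^\diamond(x;h)$. Hence $F(x)\subset\partial^\diamond f(x)$ for all $x\in Y$.

Since $F$ has nonempty values, this inclusion shows that every segment admissible for $\partial^\diamond f$ is admissible for $F$. By Lemma 4.1 and Proposition 4.4, applied to $\partial^\diamond f$, those segments alone make the right side of (5) equal to $f^\diamond(x;h)$. Therefore, the weak\*-compact convex sets $F(x)$ and $\partial^\diamond f(x)$ have the same support function, and they coincide. ■

**Remark 4.6.** The wording of [4] allows two other readings of the definitions. The results hold under each of them.

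(a) One may read the integral in (3) as $J_F(x+tk,th)/t$, with no restriction on $t$. Then (2) turns the right side of (3) into the definition of $f^\diamond(x;h)$, in both parts of the proof.

(b) One may exclude $x'=x$ in the definition of $J_F$, provided $X\ne\{0\}$. This affects only the inequality $I_F\le J_F$. Let $[x,x+h]$ be admissible with $h\ne0$, and let $0<a<b<1$. The shorter segment $[x+ah,\,x+bh]$ stays admissible when it slides a little along its own line, and its integral varies continuously. So $I_F\le J_F$ holds for this segment and its reverse, and (1) follows for it as above. Letting $a\downarrow0$ and $b\uparrow1$ gives (1) on $[x,x+h]$. ■
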